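\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CReg}{\mathrm{CondReg}}
\newcommand{\PReg}{\mathrm{pseudoReg}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Ind}{\mathbf{1}}

\title{Oracle-equivalent model selection for black-box contextual bandit algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model selection among black-box stochastic contextual bandit algorithms. Bibaut, Chambaz and van der Laan gave a master algorithm that matches the best regret \emph{bound} in the collection up to a constant factor. They asked for a master that is asymptotically equivalent to the base algorithm that actually performs best.

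We give such a master. If one base algorithm is eventually at least as good as the others, its expected regret is at most that of this algorithm, with leading constant one, plus a remainder of order $g(T)\log T$, where $g\to\infty$ as slowly as we like. It needs no regret bounds and no gap between the limit values of the base algorithms. With another choice of parameters, it is almost surely oracle-equivalent under a margin condition, and keeps the worst-case guarantee of data-driven regret balancing up to logarithmic factors.

Lower bounds show that the remainder cannot be $O(\log T)$, that the hypothesis of an eventually best algorithm cannot be dropped, and that our trade-off with the worst case is tight up to logarithmic factors.
\end{abstract}

\section{Introduction}

A contextual bandit (CB) algorithm works in rounds. In each round,
\begin{enumerate}
\item it observes a context $X\in\mathcal X$,
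\item it picks an action $A\in\{1,\ldots,K\}$,
\item it observes the reward $Y$ of that action only.
\end{enumerate}
Which algorithm earns the most depends on the environment. In model selection, a master decides at every round which of $J$ base algorithms to follow, and tries to do as well as the best of them would have done alone.

\citet{bibaut2020} assume that base algorithm $j$ has regret $O(n^{1-\beta_j})$ against its own policy class, with a known $\beta_j\le 1/2$ and exponential tails. Their Theorem 1 bounds the expected regret of their master by $CT^{1-\beta(1)}$. Here $\beta(1)$ is the largest exponent among the algorithms whose class attains the optimal value, and $C$ depends on the instance. They leave open the problem of \emph{oracle equivalence}: making the ratio of the master's regret to the smallest actual regret tend to one, as cross-validation does for risks in batch learning.

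Other guarantees for black-box masters are of two types. The first type is uniform over instances. It includes CORRAL \citep{agarwal2017,pacchiano2020a} and regret balancing \citep{abbasi2020,pacchiano2020b,cutkosky2021}. The closest result for us is the data-driven balancing algorithm D$^3$RB \citep{pacchiano2024}. It needs no candidate regret bounds. If some base algorithm has realized regret at most $d\sqrt n$ for all $n\le T$, with $d\ge1$, then with high probability D$^3$RB has regret
\begin{equation}\label{eq:d3rb}
\tO\big(Jd\sqrt T+d^2\sqrt{JT}\big).
\end{equation}
The square cannot be removed in general \citep{marinov2021}, although \citet{afshar2026} avoid it for Bayesian regret under a known prior. When the best base algorithm has regret $T^{2/3}$, the bound \eqref{eq:d3rb} is $T^{5/6}$.

The second type exploits a gap \citep{arora2021,lee2021,pacchiano2020b,cutkosky2020}. In particular, \citet[Section 4]{cutkosky2020} obtain the actual regret of the best algorithm plus a logarithmic term. For this they need a valid regret bound for that algorithm, and linear regret for all the others. This excludes a common situation in model selection, in which several algorithms converge to the optimal value at different speeds. We know of no earlier black-box guarantee with leading constant one in that situation.

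In this article we give a master that covers it, and prove three results.
\begin{itemize}
\item Theorem \ref{thm:main} is an oracle inequality with leading constant one and a nearly logarithmic remainder. With a different input, it also gives the rate adaptivity of \citet{bibaut2020} from bounds in expectation only, and for all $\beta_j<1$.
\item Theorem \ref{thm:tilt} gives an oracle inequality for realized regret together with the uniform bound \eqref{eq:d3rb}. One parameter trades the remainder of the former against a factor in the latter.
\item Theorem \ref{thm:lower} gives lower bounds. One of them shows that the open problem has a negative answer if nothing is assumed about the order of the regret curves.
\end{itemize}

Several ingredients are borrowed. Comparing algorithms at equal internal times is the idea of \citet{bibaut2020}. Independent copies of base algorithms are used by \citet{arora2021} and \citet{cutkosky2020}, and replays of past policies by \citet{pacchiano2020a}. Our regret estimates follow \citet{abbasi2020} and \citet{pacchiano2024}. Favoring some options by weights fixed in advance appears in \citet{lattimore2015} and \citet{cutkosky2020,cutkosky2021}. What we add is a comparison of whole regret curves at a slowly growing internal time, and an analysis of balancing that is tilted toward the winner.

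Section \ref{sec:setting} gives the setting and Section \ref{sec:alg} the master. Section \ref{sec:results} states the results, and Section \ref{sec:example} works out an example. Proofs are in the appendix.

\section{Problem setting}\label{sec:setting}

\subsection{Master data and runs of base algorithms}

Contexts are i.i.d., and the law of the reward given the context and the action does not change over time. There are $J\ge2$ base algorithms $\A(1),\ldots,\A(J)$. An \emph{instance} is an environment together with these algorithms.

A \emph{run} of $\A(j)$ is a copy of it that receives only the data of the rounds in which the master follows it. The number of such rounds is its \emph{internal time}. At each round the master either follows a run, old or new, or \emph{replays} a policy that some run has already played. Replays are not fed back to any run. Each base algorithm has one distinguished \emph{main run}.

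We give every run, and every sequence of replays, its own independent stream of contexts, reward noise and internal randomness. This does not change the law of the master's data, and it defines the whole trajectory of a run whether or not the master follows it to the end.

\subsection{Policies and base algorithm regret}

The value $\V(\pi)$ of a policy $\pi$ is its expected reward in one round. Algorithm $\A(j)$ proposes policies in a class $\Pi_j$. Put
\[
\V_j^*:=\sup_{\pi\in\Pi_j}\V(\pi),\qquad \V^*:=\max_j\V_j^*,\qquad \cJ:=\{j:\V_j^*=\V^*\},\qquad \Delta:=\min_{j\notin\cJ}(\V^*-\V^*_j),
\]
with $\Delta=\infty$ if $\cJ=[J]$. Let $\pi(j,n)$ be the $n$-th policy of the main run of $\A(j)$, and $S_j(n)$ the sum of its first $n$ rewards. The realized and expected regret curves of $\A(j)$ are
\[
R_j(n):=\sum_{s=1}^n\big(\V^*-\V(\pi(j,s))\big),\qquad r_j(n):=E[R_j(n)].
\]
They are nondecreasing, and they describe $\A(j)$ run on its own.

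\subsection{Master regret and oracle equivalence}

If the master plays $\pi_t$ and receives $Y(t)$ in round $t$, we set
\[
\CReg(T):=\sum_{t=1}^T\big(\V^*-\V(\pi_t)\big),\qquad \PReg(T):=E[\CReg(T)]=E\sum_{t=1}^T\big(\V^*-Y(t)\big).
\]

\begin{definition}[Oracle equivalence]
A master is oracle-equivalent on an instance if
\[
\limsup_{T\to\infty}\ \PReg(T)/\min_j r_j(T)\le1 .
\]
It is pathwise oracle-equivalent if $\limsup_T\CReg(T)/\min_jR_j(T)\le1$ almost surely.
\end{definition}

To treat oracle equivalence and rate adaptivity together, we let the user supply \emph{priorities} $q_1,\ldots,q_J\in\mathbb R$, and we compete with the set
\[
\cT:=\Big\{j:q_j=\max_{i\in\cJ}q_i\Big\}.
\]
Write $r_*:=\min_{j\in\cT}r_j$ and $R_*:=\min_{j\in\cT}R_j$. Equal priorities give $\cT=[J]$, the benchmark of oracle equivalence. The choice $q_j=\beta_j$ gives the benchmark of rate adaptivity.

\begin{definition}[Leader]
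Let $\epsilon\in[0,1]$, and let $\rho$ stand for $r$ or $R$. An index $j\in\cT$ is an $\epsilon$-leader for $\rho$ if
\[
\Lambda_j:=\sup_{n\ge0}\big\{\rho_j(n)-(1+\epsilon)\rho_*(n)\big\}<\infty .
\]
\end{definition}

\begin{remark}
A $0$-leader exists as soon as one curve is eventually lowest, ties allowed. If we only have $\rho_j/\rho_*\to1$, then $j$ is an $\epsilon$-leader for every $\epsilon>0$.
\end{remark}

\section{Algorithm description}\label{sec:alg}

The master takes as input the priorities, a tolerance $\epsilon\in[0,1]$, a level $\delta\in(0,1)$, a nondecreasing sequence of positive integers $N_k\to\infty$, and a nondecreasing sequence of \emph{tilts} $\omega_t\in[1,\infty]$. It does not know the horizon. Set
\[
L_k:=N_k^{\lceil1+\log N_k\rceil},\qquad m_k:=\big\lceil5N_k^4\log(2JL_k4^k)\big\rceil .
\]
Epoch $k=1,2,\ldots$ consists of pilot rounds, the choice of a favorite, and $2^k$ main rounds.

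\paragraph{Pilot rounds.} The master first brings every main run to internal time at least $L_k$. It then extends its pilot data, keeping those of earlier epochs, until it holds $m_k$ \emph{pilot trajectories} of length $L_k$ for each $j$. There are two versions. \emph{With copies}, a pilot trajectory is a separate run of $\A(j)$. \emph{With replays}, it is a replay of $\pi(j,1),\pi(j,2),\ldots$ in this order. The first version estimates $r_j$ and the second estimates $R_j$. Let $\widehat v_k(j,n)$ be the mean of the first $n$ rewards, averaged over the $m_k$ pilot trajectories of $j$.

\paragraph{The favorite.} Let $\widehat V_k:=\max_j\widehat v_k(j,L_k)$. Let $\widehat q_k$ be the largest priority among the $j$ with $\widehat v_k(j,L_k)\ge\widehat V_k-3/N_k^2$, and let $\widehat\cT_k:=\{j:q_j=\widehat q_k\}$. For $j\in\widehat\cT_k$, estimate $\Lambda_j$ by
\[
\widehat\Lambda_k(j):=\max_{0\le n\le N_k}n\Big\{(1+\epsilon)\max_{i\in\widehat\cT_k}\widehat v_k(i,n)-\widehat v_k(j,n)-\epsilon\widehat V_k\Big\},
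\]
where the term $n=0$ is zero. The favorite $\widehat j_k$ is the least index that minimizes over $\widehat\cT_k$ the score
\[
s_k(j):=\big\lceil\widehat\Lambda_k(j)-5/N_k\big\rceil .
\]
The downward shift and the rounding make the favorite converge even when there are several leaders. This matters, because sharing the rounds between two equally good learners can cost a constant factor.

\paragraph{Main rounds.} Let $t$ be the global time, and let $n_j\ge1$ be the internal time of main run $j$ before round $t$. Put $\ell_t:=2\log(4Jt^3/\delta)$ and $w_t(n):=\sqrt{n\ell_t}$. The master computes a lower confidence bound on $\V^*$ and a regret estimate for each main run:
\[
\underline V_t:=\max_j\max_{1\le n\le n_j}\frac{S_j(n)-w_t(n)}n,\qquad
\phi_t(j):=\max_{1\le n\le n_j}\big\{n\underline V_t-S_j(n)+2w_t(n)\big\}>0 .
\]
It follows the favorite unless the favorite's estimate exceeds $\omega_t$ times the smallest estimate. The case $\omega_t=1$ is a form of regret balancing. When $\omega_t=\infty$, the favorite is always followed.

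\begin{algorithm}[ht]
\caption{Tilted Fair Comparison (TFC)}
\begin{algorithmic}
\For{$k\ge1$}
\State Bring every main run to internal time at least $L_k$.
\State Extend the pilot data to $m_k$ trajectories of length $L_k$ per base algorithm.
\State Compute the favorite $\widehat j_k$.
\For{each of the next $2^k$ rounds $t$}
\If{$\phi_t(\widehat j_k)\le\omega_t\min_i\phi_t(i)$}
\State Follow the main run of $\A(\widehat j_k)$.
\Else
\State Follow a main run that minimizes $\phi_t$.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

If round $T$ lies in epoch $k$, then $T\ge2^k-1\ge2^{k-1}$. So the number of pilot rounds up to $T$ is at most
\[
b(T):=J(m_k+1)L_k,\qquad\text{where }k=1+\lfloor\log_2T\rfloor .
\]
This quantity is deterministic and chosen by the user. For any function $g\to\infty$, a slow enough sequence $(N_k)$ gives $b(T)\le Jg(T)\log T$ for all large $T$.

\section{Regret guarantees of the master algorithm}\label{sec:results}

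The following assumption is in force throughout.

\begin{assumption}[Rewards]\label{ass:rewards}
For every $\pi\in\bigcup_j\Pi_j$, we have $\V(\pi)\in[0,1]$, and the reward $Y$ of a round played with $\pi$ satisfies $E\exp(\lambda(Y-\V(\pi)))\le\exp(\lambda^2/2)$ for all $\lambda\in\mathbb R$.
\end{assumption}

\citet{bibaut2020} also assume sub-Gaussian rewards, and their proof also bounds the regret per round by one. We replace their concentration assumption by a weaker one.

\begin{assumption}[Some polynomial rate]\label{ass:rate}
There are $C_0,\beta>0$, unknown to the master, such that $r_*(n)\le C_0n^{1-\beta}$ for all $n\ge1$.
\end{assumption}

\subsection{Expected regret}

\begin{theorem}[Oracle inequality for the master]\label{thm:main}
Run TFC with copies and $\omega_t=\infty$. Below, $C$ depends on the instance and on the inputs, but not on $T$.
\begin{enumerate}
\item[(a)] Take equal priorities and $\epsilon=0$. If $r$ has a $0$-leader, then for all $T\ge1$,
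\[
\PReg(T)\le\min_{j\in[J]}r_j(T)+b(T)+C .
\]
\item[(b)] Take any priorities and any $\epsilon\in[0,1]$. If Assumption \ref{ass:rate} holds and $r$ has an $\epsilon$-leader, then for all $T\ge1$,
\[
\PReg(T)\le(1+\epsilon)r_*(T)+b(T)+C .
\]
\item[(c)] Take any priorities and any $\epsilon\in[0,1]$. If Assumption \ref{ass:rate} holds, then for all $T\ge1$,
\[
\PReg(T)\le\sum_{j\in\cT\cap\cJ}r_j(T)+b(T)+C .
\]
\end{enumerate}
\end{theorem}

By (a), TFC is oracle-equivalent whenever there is a $0$-leader whose regret grows faster than $b$. Under Assumption \ref{ass:rate} and the same growth condition, (b) gives an asymptotic ratio of at most $1+\epsilon$, for any chosen $\epsilon\in(0,1]$, as soon as some base algorithm is itself oracle-equivalent. The next corollary contains Theorem 1 of \citet{bibaut2020}, and assumes no leader.

\begin{corollary}[Rate adaptivity]\label{cor:rate}
Suppose that each $\A(j)$ has expected regret $O(n^{1-\beta_j})$ with respect to $\V_j^*$, where $\beta_j\in(0,1)$. Let $\beta(1):=\max_{j\in\cJ}\beta_j$. Run TFC as in Theorem \ref{thm:main}, with distinct priorities such that $\beta_i>\beta_j$ implies $q_i>q_j$. Then there is $j_1\in\cJ$ with $\beta_{j_1}=\beta(1)$ such that for all $T\ge1$,
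\[
\PReg(T)\le r_{j_1}(T)+b(T)+C .
\]
In particular, $\PReg(T)=O(T^{1-\beta(1)})$ if $b(T)=O(\log^2T)$. The hypothesis is implied by Assumption 1 of \citet{bibaut2020}.
\end{corollary}

So tail bounds are not needed, rates faster than $\sqrt T$ are allowed, only the order of the $\beta_j$ is used, and the bound is the actual regret of $\A(j_1)$ with constant one.

\begin{remark}[Size of the constant]\label{rem:constant}
In (a) and (b), the proof gives $C=\lceil\Lambda\rceil+2^{k_0}$, where $\Lambda:=\min_{j\in\cT}\Lambda_j$ and $k_0$ is defined in Appendix \ref{app:main}. A slower sequence $(N_k)$ lowers $b$ and raises $C$. In case (a) the proof also allows $L_k=N_k$. Then $N_k=\lceil2^{\gamma k/5}\rceil$ gives $b(T)=\tO(JT^\gamma)$. If, at some internal time at most $n_0$, each algorithm but one has trailed the best curve by $\Lambda+2$ or more, this choice gives $2^{k_0}\le2\max(n_0,10)^{5/\gamma}$.
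\end{remark}

\subsection{Realized regret and the worst case}

Like the theorem it improves, Theorem \ref{thm:main} says nothing until $T$ exceeds an instance-dependent constant. A finite tilt adds a guarantee that is uniform over instances. Define
\[
d_T:=3\sqrt{\ell_T}+\min_j\max_{1\le n\le T}\frac{R_j(n)}{\sqrt n},\qquad
\Gamma_j(t):=1+\max_{i\ne j}\max_{1\le n\le t}\frac{R_j(n)}{(R_i(n)-R_j(n))_++w_t(n)} .
\]
The factor $\Gamma_j$ is small if $R_j$ is of order at most $\sqrt n$. It is also small if $j$ beats its rivals by a constant factor.

\begin{theorem}[Two simultaneous bounds]\label{thm:tilt}
Run TFC with finite tilts. There is a nonnegative integer random variable $Z$ with $E[Z]\le\delta$ such that the following hold almost surely for all $T\ge1$.
\begin{enumerate}
\item[(a)] $\CReg(T)\le\omega_T\big(Jd_T\sqrt T+d_T^2\sqrt{JT}\big)+b(T)+J+Z$.
\item[(b)] For every $j\in[J]$,
\[
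\CReg(T)\le R_j(T)+9J\max_{t\le T}\frac{\Gamma_j(t)\big(R_j(t)+\sqrt{t\ell_t}\big)}{\omega_t}+b(T)+J+Z+Z_j(T),
\]
where $Z_j(T)$ counts the main rounds $t\le T$ in which $j$ is not the favorite or $\omega_t<9\Gamma_j(t)$.
\end{enumerate}
Both bounds hold for any rule that picks the favorite and any schedule with at most $b(T)$ pilot rounds up to $T$, provided that each main run is followed once before the first main round.
\end{theorem}

Since $Z=0$ with probability at least $1-\delta$, part (a) is \eqref{eq:d3rb} multiplied by $\omega_T$, plus $b(T)$. To use (b), call $j$ a \emph{strict leader} if there is $\kappa>0$ such that, for every $i\ne j$, we have $R_i(n)\to\infty$ and $R_i(n)\ge(1+\kappa)R_j(n)$ for all large $n$. Put
\[
h(T):=\max_{t\le T}\sqrt{t\ell_t}/\omega_t .
\]
In the next two corollaries, the leader and the implied constants may be random.

\begin{corollary}[Pathwise oracle equivalence]\label{cor:path}
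Run TFC with replays, equal priorities, $\epsilon=0$ and finite tilts $\omega_t\to\infty$. The following hold almost surely.
\begin{enumerate}
\item[(a)] On the event that there is a strict leader,
\[
\CReg(T)\le(1+o(1))R_*(T)+O(h(T))+b(T).
\]
\item[(b)] Let $\omega_t=t^\gamma$ with $0<\gamma\le1/2$. On the event that $R$ has a $0$-leader and $R_*(n)=\tO(\sqrt n)$,
\[
\CReg(T)\le R_*(T)+\tO(T^{1/2-\gamma})+b(T).
\]
\end{enumerate}
\end{corollary}

For example, take $\omega_t=1+\log t$ and $b(T)=o(\sqrt T)$. Then TFC satisfies \eqref{eq:d3rb} on every instance. It is also pathwise oracle-equivalent whenever there is almost surely a strict leader with regret of order $\sqrt T$ or more.

When the rivals' regret is above the noise level, neither copies nor replays are needed. The next result stays within the exact protocol of \citet{bibaut2020}.

\begin{corollary}[One run per algorithm]\label{cor:single}
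Follow each main run once, and then play only main rounds. At each round, take as favorite a maximizer of $S_j(\min_in_i)$ over $j$. Let the tilts be finite, with $\omega_t\to\infty$ and $\omega_t=o(\sqrt t)$. Then Theorem \ref{thm:tilt} holds with $b(T)=J$. Almost surely, on the event that there is a strict leader $j$ and $R_i(n)/\sqrt{n\log n}\to\infty$ for all $i\ne j$,
\[
\CReg(T)\le(1+o(1))\min_iR_i(T)+O(h(T)).
\]
\end{corollary}

\subsection{Comments on the nature of the results: what cannot be improved}

The following bounds concern $J=2$ and any master in the sense of Section \ref{sec:setting}. The master may randomize, use copies and replays, and observe every policy it plays. It does not know the horizon. It learns about the base algorithms and their classes only by following runs. All asymptotic constants may depend on the instance.

\begin{theorem}[Lower bounds]\label{thm:lower}
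\leavevmode
\begin{enumerate}
\item[(a)] Let $\gamma<1$. Suppose that $\PReg(T)=O(T^\gamma)$ on every instance in which some $r_j$ is bounded. Then $\PReg(T)/\log T\to\infty$ on an instance with $r_1=0$.
\item[(b)] Let $0<\alpha<\alpha'<1$. Suppose that $\PReg(T)=o(T^\alpha)$ on every instance in which $r_1(n)=O(n^\alpha)$ and $r_2$ is bounded. Then there is an instance with $R_1(n)\le n^\alpha$ and $R_2(n)\le n^{\alpha'}$ for all $n$, on which $\limsup_T\PReg(T)/T^\alpha=\infty$.
\item[(c)] No master is oracle-equivalent on every instance in which both curves $r_j$ are of order $\sqrt n$ and one of them satisfies $r_j/\min_ir_i\to1$.
\item[(d)] Let $W>0$ and $T\ge16W^2$. Suppose that $\PReg(T)\le W\sqrt T$ on every instance in which some $j$ has $R_j(n)\le\sqrt n$ for all $n$. Then $\PReg(T)\ge\sqrt T/(23W)$ on a fixed instance with $R_1=0$ and $R_2(n)=\sqrt n/2$.
\end{enumerate}
\end{theorem}

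Part (a) shows that the remainder in Theorem \ref{thm:main} cannot be $O(\log T)$. The same phenomenon is known for bandits with unknown tail parameters \citep{ashutosh2021}. \citet{cutkosky2020} escape it because they know the constant in a valid regret bound.

Part (b) has two consequences. First, for no $\gamma<1$ can a master guarantee $O(\min_jr_j(T)+T^\gamma)$ on all instances, as one sees by taking $\alpha>\gamma$. So the leader hypothesis cannot be dropped. Second, no master has both rate adaptivity and the guarantee of Theorem \ref{thm:main}(a) with a polylogarithmic remainder, even if it is given valid exponents $\beta_1=1-\alpha$ and $\beta_2=1-\alpha'$. The user has to choose between the two benchmarks, and the priorities express that choice.

Part (c) shows that, if we only know that some base algorithm is oracle-equivalent, the ratio $1+\epsilon$ cannot be replaced by $1$.

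Part (d) is a quantitative form of the $\sqrt T$ barrier of \citet{pacchiano2020a}, and its proof follows the two-instance arguments there and in \citet{abbasi2020}. For logarithmic or polynomial tilts, it shows that the factor $\omega_T$ in Theorem \ref{thm:tilt}(a) and the remainder $h(T)$ in Corollary \ref{cor:path} trade off optimally, up to logarithmic factors.

\section{Consequences for an existing CB algorithm}\label{sec:example}

Consider the tuning of $\varepsilon$-greedy. Take finitely many contexts and rewards in $[0,1]$, and suppose that the uniform policy has regret $D>0$ per round. At internal time $n$, let $\A(j)$ explore uniformly with probability $c_jn^{-\beta}$, and otherwise act greedily on the empirical means for the current context. Here $\beta\in(0,1)$, and the $c_j\in(0,1]$ are distinct.

Every action is explored infinitely often in every context of positive probability. So the greedy policy is almost surely optimal from some time on, and
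\[
R_j(n)=\frac{Dc_j}{1-\beta}\,n^{1-\beta}+O(1)\quad\text{almost surely.}
\]
All the algorithms reach the optimal value, and the one with the smallest $c_j$ is a strict leader.

For $\beta=1/3$, a rate-adaptive bound has the form $CT^{2/3}$ with an unspecified $C$, and \eqref{eq:d3rb} is $\tO(T^{5/6})$. Corollary \ref{cor:single} gives $(1+o(1))\frac32D(\min_jc_j)T^{2/3}$. For $\beta=2/3$, neither \eqref{eq:d3rb} nor the theorem of \citet{bibaut2020} goes below $\sqrt T$. Corollary \ref{cor:path}, with $\omega_t=t^{1/4}$ and a polylogarithmic $b$, gives $(1+o(1))\,3D(\min_jc_j)T^{1/3}$.

\section{Discussion}

Oracle equivalence under bandit feedback is impossible in general. It is possible, with no prior knowledge, when one base algorithm is eventually best and its regret grows slightly faster than logarithmically. Under a margin condition, and at rates $\sqrt T$ and above, its pathwise form costs only logarithmic factors in the worst case.

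The results have limits. The constant in Theorem \ref{thm:main} can be very large when $b$ is close to logarithmic. We have not optimized it, and we report no experiments. With finite tilts we prove oracle equivalence only pathwise. Finally, the lower bounds use artificial base algorithms, and do not cover masters that build policies of their own.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We analyze the favorite for both versions of TFC at once. With copies, let $\rho=r$. With replays, let $\rho=R$, and take all probabilities conditionally on the trajectories of the main runs. Put
\[
v(j,n):=\V^*-\frac{\rho_j(n)}n,\qquad \Lambda_j(N):=\max_{0\le n\le N}\{\rho_j(n)-(1+\epsilon)\rho_*(n)\},\qquad\Lambda:=\min_{j\in\cT}\Lambda_j .
\]
If $\Lambda<\infty$, let $j^\circ$ be the least $j\in\cT$ with $\lceil\Lambda_j\rceil=\lceil\Lambda\rceil$. Consider two conditions on $k$:
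\begin{gather}
\rho_*(L_k)\le L_k/N_k^2\quad\text{and}\quad\Delta N_k>3\rho_*(N_k)+11,\tag{C1}\label{C1}\\
\big\lceil\Lambda_j(N_k)-10/N_k\big\rceil\ge\min\big\{\lceil\Lambda_j\rceil,\lceil\Lambda\rceil+1\big\}\quad\text{for all }j\in\cT\setminus\{j^\circ\}.\tag{C2}\label{C2}
\end{gather}
If $\rho_*(n)\le C_0n^{1-\beta}$, then \eqref{C1} holds for all large $k$, because $L_k\ge N_k^{1+\log N_k}$. If $\Lambda<\infty$, then \eqref{C2} holds for all large $k$, because $\Lambda_j(N)-10/N$ increases to $\Lambda_j\in[0,\infty]$ and the ceiling function is left-continuous.

\begin{lemma}[Convergence of the favorite]\label{lem:favorite}
For each $k$, there is an event $E_k$ of probability at least $1-4^{-k}$ on which the following hold.
\begin{enumerate}
\item[(i)] Condition \eqref{C1} implies $\widehat j_k\in\cT\cap\cJ$.
\item[(ii)] If $\Lambda<\infty$, then \eqref{C1} and \eqref{C2} imply $\widehat j_k=j^\circ$. With equal priorities and $\epsilon=0$, condition \eqref{C2} alone suffices.
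\end{enumerate}
\end{lemma}

\begin{proof}
Write $N=N_k$, $L=L_k$ and $\theta=N^{-2}$.

\emph{Concentration.} The mean of the first $n$ rewards of a pilot trajectory of $j$ has expectation $v(j,n)$. It is the sum of the average value of the policies played, which lies in $[0,1]$, and an average of conditionally $1$-sub-Gaussian martingale differences. After centering, these two terms are sub-Gaussian with parameters $1/2$ and $n^{-1/2}$. By H\"older's inequality, their sum is $3/2$-sub-Gaussian. The trajectories are independent, so
\[
P\big[|\widehat v_k(j,n)-v(j,n)|>\theta\big]\le2\exp(-2m_k\theta^2/9)\le(JL4^k)^{-1}.
\]
Let $E_k$ be the event that $|\widehat v_k(j,n)-v(j,n)|\le\theta$ for all $j\in[J]$ and $1\le n\le L$. Then $P[E_k]\ge1-4^{-k}$. We work on $E_k$ from now on.

\emph{The set $\widehat\cT_k$.} Assume \eqref{C1}. An index $i\in\cT$ that attains $\rho_*(L)$ has $\widehat v_k(i,L)\ge\V^*-2\theta$. Hence
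\[
\V^*-2\theta\le\widehat V_k\le\V^*+\theta\qquad\text{and}\qquad\widehat v_k(i,L)\ge\widehat V_k-3\theta .
\]
Condition \eqref{C1} also gives $\Delta>6\theta$. So every $j\notin\cJ$ has $\widehat v_k(j,L)\le\V^*-\Delta+\theta<\widehat V_k-3\theta$. The indices that define $\widehat q_k$ therefore lie in $\cJ$ and include a member of $\cT$. Thus $\widehat\cT_k=\cT$.

\emph{The scores.} We have
\[
\rho_j(n)-(1+\epsilon)\rho_*(n)=n\Big\{(1+\epsilon)\max_{i\in\cT}v(i,n)-v(j,n)-\epsilon\V^*\Big\}.
\]
It follows that $|\widehat\Lambda_k(j)-\Lambda_j(N)|\le N(2+3\epsilon)\theta\le5/N$, and so
\begin{equation}\label{eq:score}
\lceil\Lambda_j(N)-10/N\rceil\le s_k(j)\le\lceil\Lambda_j(N)\rceil\qquad(j\in\cT).
\end{equation}
With equal priorities and $\epsilon=0$, we always have $\widehat\cT_k=\cT$, and the scores do not involve $\widehat V_k$. In that case \eqref{eq:score} holds without \eqref{C1}, for any $L\ge N$.

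\emph{Proof of (i).} Let $j=\widehat j_k$, and let $i\in\cT$ attain $\rho_*(N)$. Since $\rho_i$ is nondecreasing, $\Lambda_i(N)\le\rho_i(N)=\rho_*(N)$. By \eqref{eq:score},
\[
\rho_j(N)-2\rho_*(N)-10\le s_k(j)\le s_k(i)\le\rho_*(N)+1 .
\]
By \eqref{C1}, this gives $\rho_j(N)<\Delta N$, which forces $j\in\cJ$.

\emph{Proof of (ii).} By \eqref{eq:score}, $s_k(j^\circ)\le\lceil\Lambda\rceil$. By \eqref{eq:score} and \eqref{C2}, every other $j\in\cT$ has $s_k(j)\ge\lceil\Lambda\rceil$, with strict inequality if $j<j^\circ$. So $j^\circ$ is the least minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k_0$ be the first epoch from which the relevant conditions always hold: \eqref{C2} for (a), both conditions for (b), and \eqref{C1} for (c). It is finite and deterministic. Let $H=\{j^\circ\}$ in cases (a) and (b), and $H=\cT\cap\cJ$ in case (c).

The main run of any $j\in H$ contributes at most $R_j(T)$ to $\CReg(T)$. Every other round costs at most one. Since $\omega_t=\infty$, such a round is either a pilot round or a main round of an epoch with $\widehat j_k\notin H$. Therefore
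\[
\CReg(T)\le\sum_{j\in H}R_j(T)+b(T)+\sum_{k\ge1}2^k\Ind(\widehat j_k\notin H).
\]
By Lemma \ref{lem:favorite}, the last sum has expectation at most $\sum_{k<k_0}2^k+\sum_{k\ge k_0}2^{-k}\le2^{k_0}$. This proves (c). Parts (a) and (b) follow because $r_{j^\circ}(T)\le(1+\epsilon)r_*(T)+\lceil\Lambda\rceil$.
\end{proof}

In the situation of Remark \ref{rem:constant}, we have $\Lambda_j(n_0)\ge\Lambda+2$ for all $j\ne j^\circ$. So \eqref{C2} holds once $N_k\ge\max(n_0,10)$, which gives the bound stated there.

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The priorities are distinct, so $\cT=\{j_1\}$ for some $j_1\in\cJ$ with $\beta_{j_1}=\beta(1)$. Then $r_*=r_{j_1}$, Assumption \ref{ass:rate} holds, and Theorem \ref{thm:main}(c) gives the bound.

Assumption 1 of \citet{bibaut2020} states that, for $x\in[0,1]$, the average regret $n^{-1}\sum_{s\le n}(\V_j^*-\V(\pi(j,s)))$ is at least $C_0n^{-\beta_j}+x$ with probability at most $C_1\exp(-C_2(nx^{1/\beta_j})^{\nu_j})$. Integrating over $x$ bounds its expectation by
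\[
n^{-\beta_j}\Big(C_0+C_1\int_0^\infty\exp(-C_2u^{\nu_j/\beta_j})\,du\Big),
\]
which proves the last claim.
\end{proof}

\section{Proof of Theorem \ref{thm:tilt} and its corollaries}

Let $G_t$ be the event that
\[
|S_j(n)-n\V^*+R_j(n)|\le w_t(n)\qquad\text{for all }j\in[J]\text{ and }1\le n\le t .
\]
The Azuma--Hoeffding inequality for sub-Gaussian increments gives $P[G_t^c]\le2Jte^{-\ell_t/2}=\delta/(2t^2)$. So $Z:=\sum_t\Ind(G_t^c)$ has $E[Z]\le\delta$.

\begin{lemma}[Regret estimates]\label{lem:phi}
Let $t$ be a main round such that $G_t$ holds, and put $\eta:=\V^*-\underline V_t$. Then for all $i,j\in[J]$,
\begin{align}
w_t(n_j)\le\phi_t(j)&\le R_j(n_j)+3w_t(n_j),\label{eq:p1}\\
n\eta&\le R_j(n)+2w_t(n)&&(1\le n\le n_j),\label{eq:p2}\\
R_i(n)+w_t(n)&\le\phi_t(i)+n\eta&&(1\le n\le n_i),\label{eq:p3}\\
(R_i(n)-R_j(n))_++w_t(n)&\le3\phi_t(i)&&(1\le n\le\min(n_i,n_j)).\label{eq:p4}
\end{align}
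\end{lemma}

\begin{proof}
By definition, $n\underline V_t\ge S_j(n)-w_t(n)$ for $n\le n_j$. This gives the lower bound in \eqref{eq:p1}, and together with $G_t$ it gives \eqref{eq:p2}. On $G_t$ we have $\eta\ge0$ and
\[
R_i(n)-n\eta+w_t(n)\le n\underline V_t-S_i(n)+2w_t(n)\le R_i(n)+3w_t(n).
\]
The left inequality gives \eqref{eq:p3}. The right side increases with $n$, which gives the upper bound in \eqref{eq:p1}. By \eqref{eq:p2} and \eqref{eq:p3}, $R_i(n)-R_j(n)\le\phi_t(i)+w_t(n)$. Since $w_t(n)\le\phi_t(i)$, we obtain \eqref{eq:p4}.
\end{proof}

Inequality \eqref{eq:p4} is the key to part (b). It does not involve the error $\eta$, so $\phi_t(i)$ reflects how far $i$ trails $j$ at equal internal times even when $\V^*$ is badly estimated.

\begin{proof}[Proof of Theorem \ref{thm:tilt}]
In each part we declare some main rounds \emph{regular}. For each $i$, consider the last regular round $t\le T$ in which main run $i$ is followed. Let $u_i$ be its internal time before that round, with $u_i=0$ if there is no such round. Up to and including that round, this run contributes at most $R_i(u_i)+1$ to the regret. Every round not counted in this way is irregular and costs at most one. It remains to bound the $R_i(u_i)$.

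\emph{Part (a).} Call a main round $t$ regular if $G_t$ holds. There are at most $b(T)+Z$ irregular rounds up to $T$. Let $j$ attain the minimum in $d_T$, and suppose that $i$ is followed in a regular round $t\le T$. In both branches of the algorithm, $\phi_t(i)\le\omega_t\phi_t(j)$. By \eqref{eq:p1}, \eqref{eq:p2} and $\ell_t\ge1$,
\[
\sqrt{n_i}\le\phi_t(i)\le\omega_Td_T\sqrt{n_j}\qquad\text{and}\qquad\eta\le d_T/\sqrt{n_j}.
\]
By \eqref{eq:p3},
\[
R_i(n_i)\le\phi_t(i)+d_T\sqrt{n_i}\sqrt{n_i/n_j}\le\omega_Td_T\sqrt T+\omega_Td_T^2\sqrt{n_i}.
\]
Apply this with $n_i=u_i$, sum over $i$, and use $\sum_i\sqrt{u_i}\le\sqrt{JT}$.

\emph{Part (b).} Call a main round $t$ regular if $G_t$ holds, $j$ is the favorite, and $\omega_t\ge9\Gamma_j(t)$. There are at most $b(T)+Z+Z_j(T)$ irregular rounds up to $T$. Main run $j$ contributes at most $R_j(T)$ in total.

Suppose that $i\ne j$ is followed in a regular round $t$. Then $\phi_t(i)<\phi_t(j)/\omega_t$. Let $n=\min(n_i,n_j)$. By the definition of $\Gamma_j(t)$, then \eqref{eq:p4}, then \eqref{eq:p1},
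\begin{align*}
\max\{R_i(n),R_j(n)\}+w_t(n)&\le\Gamma_j(t)\big\{(R_i(n)-R_j(n))_++w_t(n)\big\}\\
&\le3\Gamma_j(t)\phi_t(i)<\frac{9\Gamma_j(t)}{\omega_t}\big\{R_j(n_j)+w_t(n_j)\big\}.
\end{align*}
Since $9\Gamma_j(t)\le\omega_t$, this strict inequality rules out $n=n_j$. Hence $n=n_i$, and
\[
R_i(n_i)\le9\Gamma_j(t)\big(R_j(t)+\sqrt{t\ell_t}\big)/\omega_t .
\]
Apply this with $n_i=u_i$ and sum over $i\ne j$.

Neither part uses how the favorite is chosen or what is played in pilot rounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:path}]
By the Borel--Cantelli lemma, almost surely $Z<\infty$ and $E_k$ holds for all large $k$. By Lemma \ref{lem:favorite}(ii), the favorite is then eventually $j^\circ$ whenever $R$ has a $0$-leader.

\emph{Part (a).} Let $j$ be a strict leader, with margin $\kappa$ for $n\ge n_0$. Then $\Lambda_j<\infty$. For $i\ne j$ and $n\ge n_0$, we have $R_i(n)-R_j(n)\ge\frac\kappa{1+\kappa}R_i(n)\to\infty$, so $\Lambda_i=\infty$. Thus $j^\circ=j$.

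Next, $\Gamma_j(t)\le1+\max(n_0,1/\kappa)$ for all $t$. Since $\omega_t\to\infty$ and the favorite is eventually $j$, the count $Z_j(T)$ is bounded. For each fixed $t_0$,
\[
\max_{t\le T}R_j(t)/\omega_t\le t_0+R_j(T)/\omega_{t_0},
\]
so this maximum is $o(R_j(T))+O(1)$. Finally, $R_j(T)=R_*(T)$ for large $T$, and $h(T)\ge h(1)>0$ absorbs the constants. Theorem \ref{thm:tilt}(b) gives the claim.

\emph{Part (b).} Take $j=j^\circ$. Then $R_j(n)\le R_*(n)+\lceil\Lambda\rceil=\tO(\sqrt n)$. So $\Gamma_j(t)\le1+\max_{n\le t}R_j(n)/\sqrt n$ is at most polylogarithmic in $t$, and $Z_j(T)$ is bounded. The maximum in Theorem \ref{thm:tilt}(b) is $\tO(T^{1/2-\gamma})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
Almost surely, $G_t$ holds for all large $t$. We first show that $\min_in_i\to\infty$. Suppose that some $n_i$ stays bounded. Then $\phi_t(i)=O(\sqrt{\ell_t})$ by \eqref{eq:p1}. The run $i'$ followed at a large time $t$ satisfies $\sqrt{n_{i'}\ell_t}\le\phi_t(i')\le\omega_t\phi_t(i)$, so $n_{i'}=O(\omega_t^2)$. All internal times at time $T$ are then $O(\omega_T^2)=o(T)$. This is impossible, since they sum to $T$.

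On the event in the statement, for $i\ne j$ and large $n$, the event $G_n$ gives
\[
S_j(n)-S_i(n)\ge\frac\kappa{1+\kappa}R_i(n)-2\sqrt{n\ell_n}>0 .
\]
So the favorite is eventually $j$, and we conclude as in Corollary \ref{cor:path}(a).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use one context and two actions, with deterministic rewards $1$ and $0$. A policy is the probability $p$ of the first action, and its value is $p$. The class $\Pi_j$ is the set of policies that $\A(j)$ can propose. Except in part (a), every run of $\A(j)$ plays a fixed sequence $p(j,1),p(j,2),\ldots$, so that $R_j=r_j$. If two instances have the same sequences up to given internal times, we can couple the master's behavior on them until a run passes one of those times.

\paragraph{Part (a).} In the instance $I_0$, algorithm $\A(1)$ always plays $1/2$ and $\A(2)$ always plays $0$. For $u\in(0,1)$, the instance $I_u$ differs as follows: before each of its steps, each run of $\A(2)$ switches forever to $p=1$ with probability $u$. In $I_u$ we have $\V^*=1$ and $r_2\le1/u$.

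Let $U_T$ be the number of rounds up to $T$ in which a run of $\A(2)$ is followed. Suppose that, for some $B>0$, we have $\PReg(T)\le B\log T$ on $I_0$ for infinitely many $T$. For these $T$, Markov's inequality gives $P_0[U_T\le4B\log T]\ge1/2$. On $I_u$, the probability that no switch is seen up to $T$ is
\[
E_0\big[(1-u)^{U_T}\big]\ge\tfrac12T^{4B\log(1-u)} .
\]
On that event the regret is at least $T/2$. So $\PReg(T)\ge\frac14T^{1+4B\log(1-u)}$ on $I_u$ for infinitely many $T$. For small $u$, this is not $O(T^\gamma)$, a contradiction. \qed

\paragraph{Part (b).} Let $a_n:=n^\alpha-(n-1)^\alpha$. We choose integers $0=T_0<M_1<T_1<M_2<\cdots$ by induction, and put $\eta_l:=2^{-l-1}M_l^{\alpha-1}$. For $0\le k\le\infty$, the instance $I_k$ is
\[
p(1,n)=\frac{1-a_n}2+\sum_{1\le l\le k}\eta_l\Ind(n>M_l),\qquad p(2,n)=\frac12+\sum_{1\le l\le k}\eta_l\Ind(n>T_l).
\]
Both sequences lie in $[0,1]$ and have supremum $V_k:=1/2+\sum_{l\le k}\eta_l$. Hence
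\[
R_1(n)=\frac{n^\alpha}2+\sum_{l\le k}\eta_l\min(n,M_l),\qquad R_2(n)=\sum_{l\le k}\eta_l\min(n,T_l).
\]
Since $\min(n,M)\le n^\alpha M^{1-\alpha}$, we have $n^\alpha/2\le R_1(n)\le n^\alpha$. In the same way, $R_2(n)\le n^{\alpha'}$ provided that $T_l^{1-\alpha'}\le M_l^{1-\alpha}$ for all $l$. For finite $k$, the curve $R_2$ is bounded.

Given $I_{k-1}$, fix an integer $\lambda_k\ge2$ with $2^{-k-2}\lambda_k^{1-\alpha}\ge k$, and let $T_k:=\lambda_kM_k$. Take $M_k>T_{k-1}$ so large that $T_k^{1-\alpha'}\le M_k^{1-\alpha}$ and that $\PReg(T_k)\le M_k^\alpha/4$ on $I_{k-1}$. The hypothesis makes this possible.

A run of $\A(1)$ that reaches internal time $M_k$ costs at least $M_k^\alpha/2$. So on $I_{k-1}$, with probability at least $1/2$, no run of $\A(1)$ does so by round $T_k$. By coupling, the same holds on $I_\infty$. On that event, every policy played up to $T_k$ has value at most $V_{k-1}\le V_\infty-\eta_k$. Thus, on $I_\infty$,
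\[
\PReg(T_k)\ge\eta_kT_k/2=2^{-k-2}\lambda_k^{1-\alpha}T_k^\alpha\ge kT_k^\alpha
\]
for every $k$. \qed

\paragraph{Part (c).} Suppose that such a master exists. Let $a_n:=\sqrt n-\sqrt{n-1}$, which is decreasing and at least $1/(2\sqrt n)$. Take $p(1,n)=1-a_n$ and $p(2,n)=1-c_n$. We construct $c_n\in[a_n/2,\min(2a_n,1)]$ by induction, so that $\V^*=1$ and both curves are of order $\sqrt n$. Put $T_0:=0$ and $\theta_k:=1/(k+1)$.

Given $c_n$ for $n\le T_{k-1}$, let $I_k$ be the instance with $c_n=(1-\theta_k)a_n$ for all $n>T_{k-1}$. On $I_k$ we have $r_2(n)=(1-\theta_k)\sqrt n+O(1)$, so the master is oracle-equivalent there. A policy played in round $t$ has internal index at most $t$. Since $a_t\to0$, there is $t_k\ge1$ with the following property. For $t\ge t_k$, every policy of index at most $t$ has regret at least $(1-\theta_k)a_t$, and at least $a_t$ if it comes from $\A(1)$.

Let $U_M$ be the number of rounds up to $M$ in which a run of $\A(1)$ is followed. On $I_k$,
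\[
\PReg(M)\ge(1-\theta_k)\sqrt M+\theta_ka_ME[U_M]-O(1),
\]
and therefore $E[U_M]=o(M)$. Choose $M_k>\max(T_{k-1},t_k/\theta_k^2)$ such that $P[U_{M_k}>\theta_kM_k]\le\theta_k$. Keep $c_n$ as in $I_k$ for $n\le M_k$. Set $T_k:=2M_k$, and set $c_n:=a_{M_k}$ for $M_k<n\le T_k$. This completes the induction.

In the limit instance, $c_n\ge(1-\theta_k)a_n$ for all $n>T_{k-1}$ and all $k$. Hence $r_1/\min_ir_i\to1$. The first $M_k$ rounds have the same law as on $I_k$, and they cost at least
\[
(1-\theta_k)\big(\sqrt{M_k}-\sqrt{t_k}\big)\ge(1-\theta_k)^2\sqrt{M_k}.
\]
On the event $U_{M_k}\le\theta_kM_k$, every policy of $\A(1)$ played up to $T_k$ has index at most $(1+\theta_k)M_k$. Every policy of $\A(2)$ of index at most $T_k$ has regret at least $(1-\theta_k)a_{M_k}$. So on this event, each of the next $M_k$ rounds costs at least $(1-\theta_k)/(2\sqrt{M_k})$. Altogether,
\[
\frac{\PReg(T_k)}{\min_ir_i(T_k)}\ge\frac{\frac32(1-\theta_k)^2\sqrt{M_k}}{\sqrt{2M_k}}\longrightarrow\frac3{2\sqrt2}>1,
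\]
a contradiction. \qed

\paragraph{Part (d).} With $a_n$ as in part (c), the fixed instance is $p(1,n)=1/2$ and $p(2,n)=(1-a_n)/2$. Let $M:=\lfloor T/(16W^2)\rfloor$, so that $M\ge1$ and $M\ge T/(32W^2)$. Form a second instance by adding $\eta:=1/(2\sqrt M)$ to $p(2,n)$ for $n>M$. In it, $\V^*=1/2+\eta$ and
\[
R_2(n)=\sqrt n/2+\eta\min(n,M)\le\sqrt n .
\]
Let $F$ be the event that no run of $\A(2)$ reaches internal time $M$ by round $T$. It has the same probability in both instances. In the second instance, the regret on $F$ is at least $\eta T\ge2W\sqrt T$, so $P[F]\le1/2$. In the fixed instance, the regret outside $F$ is at least $\sqrt M/2$. Hence $\PReg(T)\ge\sqrt M/4\ge\sqrt T/(23W)$. \qed

\end{document}
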